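# A note on deterministic submodular maximization under a knapsack constraint with $n^{5/3}\,\mathrm{polylog}(nB)$ function evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic $(1-e^{-1})$-approximation algorithm for maximizing a nonnegative nondecreasing submodular function on $n$ elements, subject to a knapsack constraint with integer costs and budget $B$. It evaluates the function $O(n^{5/3}\log^{O(1)}(nB))$ times. If some optimal solution is known to have at most $k$ elements, then $O(nk\log^{O(1)}(nB))$ evaluations give the ratio $1-e^{-1}+\Omega(1/k)$.

*Keywords:* Submodular function; Knapsack constraint; Approximation algorithm; Query complexity

## 1. Introduction

Consider a ground set $I$ of $n$ elements with nonnegative integer costs $c(j)$, and a positive integer budget $B$. We study the problem

$$\max\{f(S): S\subseteq I,\ c(S)\le B\},\tag{1}$$

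where $c(S)=\sum_{j\in S}c(j)$ and $f$ is nonnegative, nondecreasing and submodular. An algorithm is charged only for evaluations of $f$.

For unit costs and budget $k$, the greedy algorithm of Nemhauser et al. [11] has performance guarantee $1-(1-1/k)^k=1-e^{-1}+\Theta(1/k)$ and uses $O(nk)$ evaluations. Feige [6] shows that improving the constant $1-e^{-1}$ is NP-hard. For general costs, Sviridenko [12] obtains the guarantee $1-e^{-1}$ with $O(n^5)$ evaluations, using the algorithm of Khuller et al. [9]. Feldman et al. [7] and Kulik et al. [10] reduce this number to $O(n^4)$.

Jiang et al. [8] reduce it further to $O(n^2)$, and prove that deterministic algorithms need $\Omega(n^{4/3})$ evaluations, even for unit costs. Ene and Nguyen [4] obtain the weaker guarantee $1-e^{-1}-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ evaluations.

Here we obtain the guarantee $1-e^{-1}$ deterministically with $O(n^{5/3}\log^{O(1)}(nB))$ evaluations. For polynomially bounded $B$, this halves the gap between the exponents in [8]. The main step extends both bounds of [11] to arbitrary integer costs, up to a constant factor in the term $1/k$ and a polylogarithmic factor in the number of evaluations. Unlike the bound of [8], ours depend on $\log B$, and their constants are very large.

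We borrow several ideas.

- Decreasing thresholds, and the choice of the cheapest element with a guessed marginal value, come from Badanidiyuru and Vondrák [2].
- Fractional solutions with a bounded number of fractional coordinates come from [4], and pipage rounding comes from [1,3].
- Our logarithmic potential corresponds to the modified density of [8]. The repeated runs of our first phase resemble the runs with discarding in that paper.

The main new ingredient is a way to control the capacity that remains unused at the end.

## 2. Algorithm and its analysis

### 2.1. The three phases

Delete the elements that cost more than $B$, and include the elements of cost zero in every set. Add $O(\log B)$ dummy elements of costs $1,2,4,\dots$ that never change $f$. Any optimal set can then be completed to an optimal set $O$ of cost exactly $B$. Divide all costs by $B$, so that $c(O)=1$. We call the cost of a subset of $O$ its *mass*, and put

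$$s^*=\sum_{o\in O}c(o)^2 .$$

Distinct powers of two with sum $y$ have squares summing to at least $y^2/3$. Hence, by the Cauchy–Schwarz inequality, $s^*\ge 1/(k+3)$ if the original optimal set has at most $k$ elements.

Given a target $v>0$, let $u(S)=\max\{0,1-f(S)/v\}$. This function is nonincreasing and supermodular. For each target, the algorithm runs three independent phases and keeps the best feasible set. When $v\le f(O)$, the phases behave as follows. Here $L$ stands for $\log^{O(1)}(nB)$.

**Proposition 1.** *Let $\nu=(10^6n)^{-1/3}$. If $s^*\le\nu^2$, the first phase finds a feasible set with $u\le e^{-1-\nu}$ using $O(n^{5/3})$ evaluations.*

**Proposition 2.** *For every constant $s_0>0$ there is $g>0$ such that, if $s^*\ge s_0$, the second phase finds a feasible set with $u\le e^{-1}-g$ using $O(nL)$ evaluations.*

**Proposition 3.** *There are constants $s_0,\varepsilon>0$ such that, if $s^*<s_0$ and a number $s\in[s^*,(1+\varepsilon)s^*]$ is given, the third phase finds a feasible set with $u\le e^{-1-\varepsilon s/3}$ using $O(nL/s)$ evaluations.*

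To *guess* a quantity means to try all its possible values in separate branches. A branch that exceeds the stated number of evaluations is cut off.

**Theorem 1.** *Problem (1) has a deterministic algorithm with performance guarantee $1-e^{-1}$ that uses $O(n^{5/3}L)$ evaluations.*

**Theorem 2.** *Given $k$ such that some optimal solution of (1) has at most $k$ elements, a deterministic algorithm achieves the guarantee $1-e^{-1}+\Omega(1/k)$ with $O(nkL)$ evaluations.*

**Proof of Theorems 1 and 2.** Run the third phase for the powers $s$ of $1+\varepsilon$ between $s_{\min}$ and $1$. For Theorem 1, take $s_{\min}=\nu^2$. For Theorem 2, take $s_{\min}=1/(k+3)$ and omit the first phase. Every target $v\le f(O)$ then yields a feasible set with $u\le e^{-1}-\mu$, where $\mu=\Omega(s_{\min})$.

The best singleton determines $f(O)$ within a factor $n$. Binary search on a geometric grid therefore finds a successful target $v$ such that $(1+\mu/2)v$ fails or exceeds $f(O)$. In both cases $(1+\mu/2)v>f(O)$. The set found for $v$ has value at least $(1-e^{-1}+\mu/2)f(O)$. ∎

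It remains to prove the propositions, so we assume $u(O)=0$.

A *state* $x$ is a list of copies of elements, each with a probability. A copy with probability one is *sure*. A *realization* includes the copies independently and pays for each included copy. Let $u(x)$ and $c(x)$ denote expectations. Our states have a bounded number of copies that are not sure, so computing $u(x)$ takes $O(1)$ evaluations.

We use the following fact from pipage rounding [1,3]. The expectation of a supermodular function is affine in each probability, and it is concave along any direction that raises one probability and lowers another.

Define

$$w(x)=-\ln u(x)-c(x),\qquad d(j)=\frac{u(x)-u(x+j)}{u(x)},$$

where $x+j$ has one more sure copy of $j$, and $w=\infty$ if $u=0$. Then $w(\emptyset)\ge0$, and supermodularity gives

$$\sum_{o\in O}d(o)\ge1.\tag{2}$$

Adding $j$ with probability $\gamma$ changes $w$ by

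$$-\ln(1-\gamma d(j))-\gamma c(j)\ \ge\ \gamma\,(d(j)-c(j)).\tag{3}$$

### 2.2. The first two phases

**Proof of Proposition 1.** Use only elements of cost at most $\nu$; these include $O$. Let $\zeta=100\nu$. Since $s^*\ge1/n$, we have $\zeta\le10^{-4}$. Initially, call the elements of cost at most $4\nu^2$ *fresh*. The fresh elements of $O$ have mass at least $3/4$.

Make $H=\lfloor1/(24\zeta)\rfloor$ runs, each starting from the empty set. A run scans the elements repeatedly and adds $j$ whenever $d(j)\ge(1+t_j)c(j)$. It has two halves.

1. Until the cost reaches $1/2$, take $t_j=-\zeta$ for fresh $j$ and $t_j=\zeta/4$ otherwise. Let $A$ be the resulting set. Its elements cease to be fresh.
2. Guess a common value $t_j\in\{-\zeta/100,\,4\zeta\}$, and continue until the cost reaches $1-\nu$.

We stop at once if $u\le e^{-2}$. We abandon a branch if a complete scan decreases $u$ by a factor less than $1+\zeta/200$. Thus the phase uses $O(nH/\zeta)=O(n^{5/3})$ evaluations. By (2), abandonment at a set $S$ implies

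$$(1+\zeta/200)\sum_{o\in O\setminus S}(1+t_o)c(o)\ge1 .$$

This cannot happen in the first half while the fresh mass is at least $1/2$. It cannot happen in the second half with $t_j=-\zeta/100$, or with $t_j=4\zeta$ if $c(O\cap A)\ge6\zeta$.

If some run has $c(O\cap A)\ge6\zeta$, then by (3) its branch $t_j=4\zeta$ ends with $w\ge\zeta$. Otherwise the fresh mass stays above $3/4-6\zeta H\ge1/2$, so all first halves are completed. The fresh elements initially cost at most $4n\nu^2<H/20$ in total. Hence some first half spends less than $1/20$ on fresh elements, and its branch $t_j=-\zeta/100$ ends with

$$w\ge 0.45\,\zeta/4-\zeta/20-\zeta/200\ge2\nu .$$

In both cases $u=e^{-c-w}\le e^{-1-\nu}$. ∎

**Proof of Proposition 2.** Order $O=\{o_1,o_2,\dots\}$ by nonincreasing cost, so that $c(o_1)\ge s_0$. Let $T$ be a large constant.

If $|O|\le2T^2+1$, put $P=O$ and $Q=\emptyset$. Otherwise split $o_2,\dots,o_{2T^2+1}$ into $T$ blocks of size $2T$. By supermodularity, some block $Z$ has $u(O\setminus Z)\le1/T$. Let $P$ consist of the first $2T^2+1$ elements except $Z$, and let $Q=O\setminus(P\cup Z)$.

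Guess $|P|$. If $Q\neq\emptyset$, also guess $q\in[(1-1/T)c(Q),c(Q)]$ and a number $h$ between the largest cost in $Q$ and twice that cost. Then $c(P)+q+Th\le1$.

Perform $T$ rounds, each with two parts.

1. For each $o\in P$, guess $u(x)-u(x+o)$, rounded down to a multiple of $1/(T|P|)$. Add, with probability $1/T$, the cheapest element whose marginal value is at least this guess.
2. If $Q\ne\emptyset$, scan the elements of cost at most $h$ with density thresholds decreasing from $T/q$ to $1/(Tq)$ by factors $1-1/T$. Add sure copies of the elements that meet the threshold. Stop when this part has spent at least $q/T$.

Let $u_l$ be the value of $u$ after round $l$, and let $m(o)$ be the marginal values at that time. The first part gains at least $(\sum_Pm(o)-1/T)/T$. If the second part stops at the top threshold, then $u_l=0$. If it stops at a later one, it gains at least $(1-1/T)^2\sum_Qm(o)/T$. If it exhausts the thresholds, then $\sum_Qm(o)=O(1/T)$.

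Since $u_l\le1/T+\sum_{P\cup Q}m(o)$, we get $u_{l-1}-u_l\ge(u_l-O(1/T))/T$. Hence $u_T\le e^{-1}+O(1/T)$.

For each $o\in P\setminus\{o_1\}$, use pipage rounding to replace its $T$ copies by one of them without increasing $u$. The sure copies now form a set $A$ with $c(A)\le1-c(o_1)$. Keep only the elements that fit into $A$, and let $m$ be their largest marginal value with respect to $A$. For a binomial variable $N$ with parameters $T$ and $1/T$,

$$u(A)-m+\mathbb E\,(mN-u(A))^+=\mathbb E\,(u(A)-mN)^+\le e^{-1}+O(1/T).$$

If $m\ge s_0/20$, the expectation on the left is at least $\Pr(N\ge40/s_0)$, which has a positive limit as $T\to\infty$. Adding the best element to $A$ then proves the claim.

Otherwise $u(A)\le e^{-1}+s_0/20+O(1/T)$. In one scan, add elements of density at least $1/4$ until $s_0/2$ has been spent. Each costs less than $s_0/5$, so they fit. Either $u$ drops by $s_0/8$, or all elements of $O$ end with density below $1/4$ and $u\le1/4$. ∎

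### 2.3. Third phase: using up the capacity

The plan is as follows. If the elements of $O$ typically cost $a$, a greedy process earns a surplus $w\approx a/2$, but it may leave capacity close to $a$ unused. We therefore steer the remaining capacity modulo a number close to $a$.

Choose constants in the order $\varphi,\ \varepsilon,\ \kappa=\varepsilon^{20},\ K,\ C,\ \beta,\ s_0$. Here $K$ and $C$ are sufficiently large, and $\varphi,\varepsilon,\beta,s_0$ are sufficiently small, in terms of their predecessors. From now on:

- $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants;
- $O^*(\cdot)$ may depend on all the constants except $s_0$;
- $o(\cdot)$ refers to $s\to0$.

Let $\eta=1/\ln(1/s)$, and delete the elements of cost above $\sqrt s$. We often use the fact that at most $s/t^2$ elements of $O$ cost more than $t$, and that their mass is at most $s/t$.

If the elements of $O$ of cost at most $s/3$ have mass at least $s^{0.1}$, we are in *Case 1* and put $a=s/3$. Otherwise guess a power $a\in(s/3,2s]$ of $1+\eta$ such that

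- the costs in the *window* $(a/(1+\eta),a]$ carry mass at least $2s^{0.1}$, and
- the costs below the window carry mass less than $\varepsilon$.

Such a window exists because $O(1/\eta)$ windows cover the costs between $s/3$ and the $\varepsilon$-quantile of the mass.

Put $b(x)=1+B^{-2}-c(x)$. By integrality, a set with $b\ge0$ is feasible. Note that $1/B\le s$. Define

$$b_0=s^{1/4},\qquad O_b=\{o\in O:c(o)\le\kappa b\},\qquad \psi(b)=s^{0.1}b^{-1.1}.$$

Then $c(O_b)\ge1/2$ for $b\ge2s/\kappa$, and $\int_{s/\kappa}^\infty\psi=10\varepsilon^2$. For $b\le2b_0$, the value $\psi(b)$ exceeds every constant.

We distinguish four kinds of sets.

- A feasible set is *good* if $u\le e^{-1-\varepsilon a}$. The inequality $w-b\ge\varepsilon a$ implies this. Our goal is a good set.
- A set $S$ is *saturated* if $u(S)-u(S\cup A)\le(1+s^{0.2})c(A)/e+s^{0.78}$ for all $A$. Supersets of a saturated set are saturated.
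- A set with $b\ge0$ is *admissible* if it is saturated or has $b\ge b_0/2$.
- An admissible set is *rich* if $w\ge(1+3\varepsilon)a$.

**Lemma 1.**

*(a) If $b(S)\in[b_0/2,2b_0]$ and $w(S)\ge-O^*(s)$, then one scan finds a good set, finds a saturated rich set, or proves that $S$ is saturated.*

*(b) If all realizations of $x$ are admissible, $u(x)\ge e^{-1-3a}$ and $b=b(x)\ge2s/\kappa$, then*

$$\sum_{o\in O_b}(d(o)-c(o))\ge-a\psi(b).\tag{4}$$

*(c) Let $S$ be saturated, with $0\le b(S)=O^*(s)$ and $w(S)\ge-O^*(s)$. Let $J\subseteq I$ satisfy $c(O\cap J)\ge s^{0.1}$. Then one scan extends $S$ by elements of $J$ to a set that is good, or that has $0\le b<\max_{j\in J}c(j)$ and $w\ge w(S)-o(s)$.*

*(d) A rich set can be extended to a good set with $O^*(n/s)$ evaluations.*

**Proof.** (a) Add each element $j$ that fits and lowers $u$ by at least $(1+s^{0.2})c(j)/e$. Let $S'$ be the result, and let $\Gamma=u(S)-u(S')$. Since $u(S)\le(1+O(b_0))/e$,

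$$w(S')-w(S)\ge\frac{\Gamma}{u(S)}-\frac{e\Gamma}{1+s^{0.2}}\ge s^{0.2}\Gamma .$$

If $b(S')<\sqrt s$, then $\Gamma=\Omega(b_0)$ and $S'$ is good. Otherwise every element fitted, so $S'$ is saturated even without the term $s^{0.78}$. Then $S'$ is rich if $\Gamma>s^{0.78}$, and $S$ is saturated if not.

(b) If $O_b=O$, use (2). Otherwise $\kappa b<\sqrt s$, so all realizations are saturated. Apply this to $A=O\setminus O_b$. The sum in (4) is then at least $-2s^{0.2}c(A)-O(s^{0.78})$. Since $c(A)\le s/(\kappa b)$ and $b<\sqrt s/\kappa$, this implies (4).

(c) Add each $j\in J$ that fits and lowers $u$ by at least $(1-s^{0.05})c(j)/e$. This loses $o(s)$ in $w$. If all elements of $J$ still fit at the end, then the set is good, because

$$eu\le(1-s^{0.05})\,c(O\cap J)+(1+s^{0.2})\,c(O\setminus J)+es^{0.78}\le1-s^{0.15}/2 .$$

(d) While $b>2s/\kappa$, scan repeatedly, adding each $j$ with $c(j)\le\kappa b$ and $d(j)\ge(1-\varepsilon a-3a\psi(b))c(j)$. Apply (a) when first $b\le b_0$, unless the set is already saturated. Stop if a good set appears.

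Suppose a complete scan decreases $u$ by a factor less than $1+\kappa s$. Then it adds cost at most $2\kappa s$, and it ends with $d(o)<(1-2a\psi(b))c(o)$ on $O_b$. This contradicts (4). So there are $O^*(1/s)$ scans.

By (3), these scans lose at most $(\varepsilon+O(\varepsilon^2))a$ in $w$. Finish by applying (c) with $J=\{j:c(j)\le a\}$. ∎

All realizations of the states below are admissible. By Lemma 1(d), *we may assume that none of them is rich*. Jensen's inequality then gives $w(x)<2a$.

### 2.4. Third phase: groups

A bounded number of elements of $O$ are imitated by fractional copies. A *group* of size $m$ has $m$ classes. In the analysis, class $i$ is *attached* to an element $o_i\in O$.

Put $M=50(m/\varepsilon)^2$ and $\gamma_0=\varepsilon/(mM)$. A class collects copies called *pieces*, each with probability $\gamma_0$. Let $n_i$ be the total probability in class $i$. At most two groups are used, and they are opened at the empty state. Summing over the classes of the open groups, define

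$$W(x)=\frac{w(x)}a-\sum_i\frac M2\,(n_i-c(x))^2,\qquad \pi_i=M(n_i-c(x)).$$

We abandon a branch if $W<-2$. Hence $|n_i-c(x)|\le0.4\varepsilon/m$, and a group has at most $2m/\gamma_0$ pieces. We always close a group early enough that the full costs of the open pieces sum to at most $\sqrt\kappa\,b$.

A new piece $j$ of class $i$ must satisfy $d(j)-c(j)\ge a\pi_i$. It must also obey a cost cap that $o_i$ obeys. Given a number $\omega$, it is selected by one of two rules.

- *Matching rule.* Guess an arc of $\mathbb R/\mathbb Z$ of length at most $\varepsilon/m$ that contains $\omega c(o_i)$. Take the candidate whose value $\omega c(j)$ comes first in this arc. If $o_i$ is a candidate, then $\omega c(j)\equiv\omega c(o_i)-t\pmod 1$ with $0\le t\le\varepsilon/m$.
- *Parity rule.* Take any candidate with $\omega c(j)$ within $\kappa^2r$ of $\mathbb Z+\frac12$. The parameter $r$ is specified below.

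For a realization $R$ of $x$, put

$$H(R)=(1+3\varepsilon)a-w(x)+\frac{u(R)}{u(x)}-1+c(R)-c(x).$$

This function is supermodular, and its mean is at most $4a$. Since $\ln t\le t-1$, every state $x'$ on the same copies satisfies

$$w(x')\ge(1+3\varepsilon)a-\mathbb E_{x'}H.\tag{5}$$

As no realization is rich, $H>0$. If only pieces are fractional, each realization has probability bounded below by a constant, so (5) also gives $w(R)\ge-O^*(s)$.

To *close* a group with counts $z\in\{0,1,2\}^m$ means to make $z_i$ pieces of class $i$ sure and to delete the others. The algorithm guesses the retained pieces. Let $Z_1,\dots,Z_m$ be independent binomial variables with parameters $2$ and $1/2$.

**Lemma 2.** *Let $b(x)=o(1)$ and $\mathcal Z\subseteq\{0,1,2\}^m$. Suppose that, with probability at least $1-\varepsilon$, some vector $(Z_1,\dots,Z_l,1,\dots,1)$ with $0\le l\le m$ lies in $\mathcal Z$. Then the group can be closed with counts in $\mathcal Z$ at a loss of $O(\varepsilon)$ in $W$.*

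**Proof.** By (5), it suffices to increase the mean of $H$ by a factor at most $1+O(\varepsilon)$.

Pipage rounding in the box $[0,n_i/2]$ leaves two pieces of probability $n_i/2$ in class $i$, without increasing the mean. Change these probabilities to $1/2$. This multiplies the probability of each outcome by at most $(1+O(\varepsilon/m))^{2m}=1+O(\varepsilon)$.

Now reveal the classes in order, stopping when the vector in the statement enters $\mathcal Z$. The conditional mean of $H$ is a positive martingale. So at some successful stop it is at most $1/(1-\varepsilon)$ times its initial value. Finally, round each unrevealed class to one piece by pipage. ∎

We apply Lemma 2 to walks $X_l=\sum_{i\le l}(1-Z_i)\alpha_i$. Each of the following holds with probability at least $1-\varepsilon$.

- **(W1)** If all $\alpha_i=\frac12$ and $m=m_0:=\lceil\log_2(1/\varepsilon)\rceil$, the walk visits both $0$ and $\frac12$ modulo 1.
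- **(W2)** If all $\alpha_i$ are at distance at least $\alpha>0$ from $\frac12\mathbb Z$, and $m$ is large in terms of $\alpha$ and $\varepsilon$, the walk visits a prescribed arc of length $0.4$ modulo 1.
- **(W3)** If $0<\alpha\le|\alpha_1|\le|\alpha_2|\le\cdots$, and $m$ is large in terms of $T$ and $\varepsilon$, then $X_l\ge T\alpha$ for some $l$.

Statement (W1) is immediate.

For (W2), center the arc at zero. The function $(\cos2\pi t-\cos0.4\pi)(1+\cos2\pi t)$ is positive only on the arc, is at most $1.4$, and has mean above $0.19$. It has degree two, and a step multiplies the $h$-th Fourier coefficient of the walk by $\cos^2(\pi h\alpha_i)\le1-\Omega(\alpha^2)$ for $h=1,2$. So from any position, a block of $O(\alpha^{-2})$ steps ends in the arc with probability at least $0.1$. Now repeat such blocks.

For (W3), we use the inequality of Erdős [5]: a sum of $h$ independent random signs, with coefficients of absolute value at least one, lies in a given unit interval with probability $O(h^{-1/2})$. We have $|X_l|\le l|\alpha_{l+1}|$. By this inequality and symmetry, the next $O((l+T+1)^2)$ steps end above $T\alpha$ with probability at least $1/3$. Again repeat.

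### 2.5. Third phase: stages

The algorithm works with a number $\omega\approx1/a$ and a *frame*. A frame consists of a horizon $\tau\le1$, a precision $r\le0.01$ and a period $p\in\{\frac12,1\}$. Let $\theta_\omega(j)$ be $\omega c(j)$ minus the nearest point of $p\mathbb Z$, and let $\|j\|=\min\{1,|\theta_\omega(j)|/r\}$.

The analysis uses a reference value $\omega^*$ and a set $F\subseteq O$. Write

$$\omega^*c(o)=\ell(o)+\theta(o),\qquad \ell(o)\in\tfrac12\mathbb Z,\quad \theta(o)\in[-\tfrac14,\tfrac14).$$

Call $o$ *odd* if $\ell(o)\notin\mathbb Z$. Put $\sigma^2=\sum_F\theta(o)^2$ and $\Delta=\omega-\omega^*$. Let $c_P$ be the least power of two such that at least $m_0$ odd elements of $F$ cost at most $c_P$, with $c_P=\infty$ if there is none. The algorithm guesses $c_P$.

An element of $O_b$ that is not attached to an open group is *exceptional* if it lies outside $F$, or if it is odd and $p=1$. The other unattached elements of $O_b$ form the set $F_b$. The frame is *regular* if the following conditions hold.

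- **(R1)** $\tau\ge s/\sqrt\beta$, $\ a\omega^*=1+O(\beta)$, and $\tau|\Delta|\le\beta^{-1/8}r$.
- **(R2)** $|\theta(o)|\le\kappa^4r$ on $F$, $\ \tau|\sum_F\theta(o)|\le\kappa r$, and $\sigma^2\tau\le2\varepsilon^{-6}r^2$.
- **(R3)** There are at most $\kappa/\tau$ exceptional elements, plus $O^*(1)$ more when $b\le2b_0$. All but $O^*(1)$ elements of $O$ in the window lie in $F$.
- **(R4)** If $p=\frac12$, then $c_P\le\kappa^3\tau$ and a *parity group* is open. This group has cap $c_P$, uses the parity rule, and is attached to $m_0$ odd elements of $F$. No other elements of $F$ are attached.

Only $O(1/s)$ elements have $\theta(o)<0$, since each of them has $\ell(o)\ge\frac12$. Hence $\sum_F|\theta(o)|\le O(\sigma/\sqrt s)+\kappa r/\tau$. Also, any $h$ elements of $O$ have mass at most $\sqrt{hs}$. In a regular frame it follows that

$$\sum_{o\in O_b}\|o\|=O\!\left(\frac{\varepsilon^{-3}}{\sqrt{s\tau}}\right),\qquad\sum_{o\in O_b}c(o)\|o\|\le\kappa.\tag{6}$$

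A *stage* starts with $b\le2\tau$ and ends when $b$ falls to a target $b_1\ge2s/\kappa$. It maintains a *position* $y\in\mathbb R/p\mathbb Z$ and uses a potential $V(b,y)\in[0,5]$. We require

$$\partial_b^i\partial_y^hV=O\big((\varepsilon^{-6}/\tau)^i\,r^{-h}\big)\qquad\text{for } i+h\le3.\tag{7}$$

A *plain* stage has $V=0$ and $\tau=1$, and sets all $\|j\|$ to zero. Every other stage uses a regular frame.

**Steps.** A *step* adds an element $j$ with $c(j)\le\kappa b$, with probability $\gamma_j$, and increases $y$ by $\gamma_j\theta_\omega(j)$. Normally $\gamma_j=1$. In a *damped* stage, we instead take $\gamma_j=\varepsilon^7$ whenever $\kappa\sqrt s\le\|j\|\le\kappa^2$. A damped stage has $b_1\ge\varepsilon^7\tau$, and its $V$ does not depend on $b$.

**Scans.** Let $\lambda=1.4$ in Case 1 and $\lambda=\frac12-\varepsilon$ otherwise. Take $\lambda=0$ in damped stages, and after $b$ has first reached $b_0$. The stage scans the elements repeatedly. It makes the step for $j$ if this increases

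$$\Psi=\frac wa-V(b,y)+\Big(\sum_i\pi_i+\frac\varepsilon\tau-\lambda\Big)c(x)+9\int_b^2\psi$$

by at least $\kappa(c(j)+\sqrt s\,\|j\|)$. The numbers $\pi_i$ are frozen here. They are refreshed, and a new scan begins, whenever a piece is added or $c(x)$ has grown by $\eta$.

A complete scan is *quiet* if it increases $\Psi$ by at most $\kappa^3s$. After a quiet scan, we guess a class and add a piece to it. If this is impossible, the branch is abandoned.

**Rounding.** Suppose that two fractional copies created by steps have values $\theta_\omega$ of the same sign. Move their probabilities in opposite directions, keeping $y$ fixed. The function $\Psi$ is convex on this segment, so we can move to an endpoint without decreasing it. Thus at most two such copies remain fractional.

At the end of the stage, and when $b$ first reaches $b_0$, round these copies without decreasing $w$, and update $y$. This changes $V$ by $O(\kappa^2)$ and $b$ by a factor $1+O(\sqrt\kappa)$. When $b$ first reaches $b_0$, we also apply Lemma 1(a) to every realization. All later realizations are then saturated.

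There are $O^*(1/\eta)$ refreshes, and $\Psi$ grows by $O^*(1)$ between two of them. So a stage has $O^*(1)$ branches and uses $O^*(n/(s\eta))$ evaluations.

At the end of a quiet scan, define

$$D=\sum_{o\in O_b\text{ unattached}}\frac{V\big(b-\gamma_oc(o),\,y+\gamma_o\theta_\omega(o)\big)-V(b,y)}{\gamma_o}.$$

We say that a branch *completes* the stage if it ends with $b=(1+O(\sqrt\kappa))b_1$ and has increased $W-V$ by at least $\int\lambda\,dc-O(\varepsilon)$. Whenever we claim completion, the stage starts with $W-V\ge-3/2$.

**Lemma 3.** *After every quiet scan, $D\ge\psi(b)-C_1$, where $C_1$ depends only on $\varepsilon$ and the group sizes. If $D\le\varepsilon/(4\tau)+\psi(b)$ after every quiet scan, then some branch completes the stage. In particular, plain stages can be completed.*

**Proof.** By the acceptance rule, a quiet scan makes no step with $\gamma_j<1$. It adds cost at most $\kappa^2s$ and moves $y$ by at most $\kappa^2r\sqrt s$. Hence marginal values do not increase during the scan, and $\ln u$ decreases by $O(\kappa^2s)$.

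Put $X=\sum\pi_i+\varepsilon/\tau-\lambda+8\psi(b)$. Consider $o\in O_b$ at the moment it is scanned. Write $c=c(o)$, and let $D_o$ be its difference quotient of $V$ at that moment. Let $g_o$ be its acceptance threshold if it is rejected, and its gain in $\Psi$ otherwise.

If $\gamma_o=1$, then $-\ln(1-d(o))\le c+a(D_o-Xc+g_o)$. By concavity of $1-e^{-t}$,

$$d(o)-c\le-(c-1+e^{-c})+ae^{-c}(D_o-Xc)+ag_o.\tag{8}$$

If $\gamma_o<1$, then (3) gives

$$d(o)-c\le a\,(D_o-Xc+g_o/\gamma_o).\tag{9}$$

Sum these inequalities over the unattached $o\in O_b$. By (6) and (7), each of the following is $O(\varepsilon^{10}/\tau)$:

- the sum of the $g_o/\gamma_o$;
- the error from replacing $e^{-c}D_o$ by $D_o$;
- the error from evaluating all $D_o$ at the end of the scan, which is $O\big((\kappa^2\sqrt s+\varepsilon^{-6}\kappa^2s/\tau)(\sum\|o\|+\varepsilon^{-6}/\tau)\big)$.

The total coefficient of $-aX$ lies in $[0.49,1]$. If $b>b_0$, this coefficient is $1-o(1)$ and $O_b=O$. If $b\le b_0$, then $\psi(b)$ dominates $\sum|\pi_i|=O^*(1)$. When $\lambda>0$, the choice of $a$ gives $\sum(c-1+e^{-c})\ge\lambda a$. Combining these facts with (4), we obtain at the end of the scan

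$$\sum_{i:\,o_i\in O_b}\Big(\frac{d(o_i)-c(o_i)}a-\pi_i\Big)+D\ \ge\ \frac\varepsilon{3\tau}+\psi(b).\tag{10}$$

Inequalities (8) and (9) also hold for the attached elements, and they bound the sum in (10) by a constant $C_1$. This proves the first claim.

Under the second hypothesis, the sum in (10) is positive. So some $o_i$ is a candidate for its class, and we guess that class.

It remains to add up the losses in $W-V$. Freezing the $\pi_i$ loses $O^*(\eta^2)$ per refresh, which is $o(1)$ in total. A piece lowers $W$ by at most $M\gamma_0^2/2+o(1)$, so a group loses at most $\varepsilon+o(1)$. By (7), the pieces change $V$ by $O(\varepsilon^{-6}\sqrt\kappa)$ in total. The terms $\varepsilon/\tau$ and $\psi$ in $\Psi$ account for $O(\varepsilon)$. The same estimates show that $W$ stays above $-2$. ∎

A *tracking* stage starting at position $y_0$ uses a smooth function $V(y)$ that is $0$ at $y_0$ and equals $5$ at distance at least $r$ from $y_0$ modulo $p$. If it is undamped, we require $\sigma^2\tau\le\varepsilon^2r^2$. If it is damped, we require $\sigma^2\tau\le\varepsilon^{-4}r^2$ and $\tau|\Delta|\le\kappa^4r$.

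Since $-2\le W<2$, a completed tracking stage ends within $r$ of $y_0$. A quiet scan of a tracking stage that ends with $V'(y)\ge\varepsilon^2/r$ is called a *signal*.

**Lemma 4.** *In a tracking stage:*

*(a) if $\tau|\Delta|\le\kappa^4r$, some branch completes the stage;*

*(b) if $0\le\tau\Delta\le400r$, some branch completes the stage or signals;*

*(c) if $\tau\Delta\le-Nr$, no branch signals, where $N\ge10$ depends only on $\varepsilon$ and the group sizes.*

**Proof.** In (a) and (b), the elements attached to a parity group satisfy the parity rule, by (R2) and (R4).

On $F_b$ we have $\theta_\omega(o)\equiv\theta(o)+\Delta c(o)\pmod p$. At most $s/(\kappa b)^2\le\psi(b)/\kappa^2$ elements of $O$ lie outside $O_b$. So regularity gives $|\sum_{F_b}\theta(o)|/r=O(\kappa/\tau+\kappa\psi(b))$. The exceptional elements contribute a term of the same order to $D$.

The second-order terms are $O\big(\sum_{F_b}\gamma_o(\theta(o)+\Delta c(o))^2/r^2\big)=O(\varepsilon^2/\tau)$. In a damped stage, this estimate uses (6) for the elements with $\|o\|<\kappa\sqrt s$. Taylor's formula now gives

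$$D=V'(y)\,\Delta\,c(F_b)+O(\varepsilon^2/\tau+\kappa\psi(b)).$$

Since $0.49\le c(F_b)\le1$, all three claims follow from Lemma 3, with $N=O((C_1+1)/\varepsilon^2)$. ∎

Below, $G(t)$ denotes a centered Gaussian variable of variance $t$.

**Lemma 5.** *Suppose that the frame is regular, $\tau|\Delta|\le\kappa^4r$, $b_1\ge\varepsilon^{10}\tau$, and $\sigma^2$ is known within a factor $1+\kappa$. Let $h:\mathbb R/p\mathbb Z\to[0,1]$ be $(\varepsilon/r)$-Lipschitz. Then the undamped stage with*

$$V(b,y)=\mathbb E\,h\big(y+G(\sigma^2(b-b_1)+r^2)\big)$$

*can be completed, and it ends with $V=h(y)+O(\varepsilon)$.*

We call this a *diffusion* stage for $h$.

**Proof.** The variance stays above $r^2/2$, and $V_b=\sigma^2V_{yy}/2$. This gives (7).

Only $O(\kappa/\tau)$ elements of $O$ lie outside $O_b$, and $c(F_b)\ge1-\kappa$. For $o\in F_b$ we have $|\theta_\omega(o)|\le2\kappa^4r$. Expand its term in $D$ as

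$$\theta_\omega(o)V_y+\tfrac12\big(\theta_\omega(o)^2-\sigma^2c(o)\big)V_{yy}+\text{remainder}.$$

The first-order terms and the exceptional elements contribute $O(\kappa/\tau+\kappa\psi(b))$, as in Lemma 4. Up to an error of the same order, the second-order terms sum to $O(\kappa\sigma^2/r^2)$. The remainders sum to $O(\kappa\sigma^2/r^2+s\sigma^4/r^4+\kappa/\tau)$.

By (R1) and (R2), $D\le\varepsilon/(4\tau)+\psi(b)$, so Lemma 3 applies. The last claim follows from the Lipschitz bound. ∎

Let $b^\bullet$ be the value of $b$ when only sure copies are charged. Between the beginning and the end of a stage, $\omega b^\bullet+y$ does not change modulo $p$.

**Lemma 6 (landing).** *Suppose that the frame is regular, $\sigma^2\tau\le\varepsilon^2r^2$, and no group other than the parity group is open. Let $\omega b^\bullet\equiv t\pmod p$ with $10r\le t\le2$. If $\tau|\Delta|\le\kappa^4r$, we can reach a set that is good, or a feasible set with*

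$$(w-b)/a\ge W-t-5r-O(\varepsilon),$$

*where $W$ is the initial value. If $0\le\tau\Delta\le400r$, the same holds unless some branch signals.*

**Proof.** If $p=\frac12$, first track to $b\approx\max\{c_P/(4\kappa),2s/\kappa\}$. The parity group has at most $\varepsilon^{-4}$ pieces, so their total cost is at most $\sqrt\kappa\,b$.

Close this group by Lemma 2 and (W1), so that $\omega b$ is within $2r$ of $t$ modulo 1. If further tracking is needed, then $\kappa b<c_P/2$. So $O_b$ contains fewer than $m_0$ odd elements of $F$, and the frame is regular with $p=1$.

With $p=1$, track to $b\approx2s/\kappa$. Then apply Lemma 1(c) with $J=\{j:|\omega c(j)-1|\le\kappa^2r\}$, which contains the elements of $F$ in the window. This adds $O(1/\kappa)$ elements.

At the end, $\omega b$ is within $5r$ of $t$ modulo 1, and $\omega b<1+\kappa^2r$. Since $t\ge10r$, it follows that $\omega b\le t+5r$. Finally, $a\omega=1+O(\sqrt\beta)$. ∎

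The next lemma handles a position that cannot be kept fixed. An uncontrolled position wastes about $a/2$ on average, which exactly cancels the surplus. Damping the last part of the run, when the position is favorable, gives a strict gain.

Let $S_p(y)\in[0,p)$ be the residue of $-y$ modulo $p$. For $\sigma>0$, put $r_0=\min\{1,\sigma\}$ and

$$h_0(y)=\sup_t\Big(S_p(y+t)-\frac{|t|}{\varepsilon r_0}\Big).$$

This Lipschitz function is at least $S_p$, and it equals $S_p$ at distance more than $\varepsilon r_0$ from $p\mathbb Z$.

**Lemma 7.** *Guess $\sigma^2$ within a factor $1+\kappa$, and put*

$$r=\varepsilon^2r_0,\qquad\tau=\min\{1,(\varepsilon\sigma)^{-2}\},\qquad b_1=(\varphi r_0/\sigma)^2,\qquad b_2=\varepsilon^7b_1 .$$

*Suppose that the frames with horizons in $[\varepsilon^{10}\tau,\tau]$ are regular and that $\tau|\Delta|\le\kappa^4r$. Start at the empty state, with $y=0$ if $\tau=1$ and with any position otherwise. Then some branch reaches $b\approx b_2$ with $W-h_0(y)=\Omega(\varphi)$.*

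**Proof.** Note that $\varphi^2\varepsilon^2\tau\le b_1\le\varphi^2\tau$. Let $\bar h(y)=\mathbb E\,h_0(y+G(\varphi^2r_0^2))$ and $h_1=\min\{h_0,\bar h\}$. Run the following stages.

1. If $\tau<1$, run a plain stage to $\tau$.
2. Run a diffusion stage for $h_1$ to $b_1$.
3. Continue to $b_2$ with horizon $b_1$. Use a damped tracking stage if $h_0(y)\le\bar h(y)$, and a diffusion stage for $h_0$ otherwise.

By Lemmas 3–5, some branch ends with

$$W-h_0(y)\ge\tfrac12(1-\varphi^2)-\mathbb E\,h_1(Y)-O(\varepsilon).$$

Here $Y$ is Gaussian, with variance between $\sigma^2\tau/2$ and $2\sigma^2\tau$. Either $Y$ is centered, or its variance is at least $\varepsilon^{-2}/2$.

In the first case we use $S_p(y)+S_p(-y)\le1$. In the second, $Y$ is within $O(\varepsilon)$ of uniform modulo $p$. In both cases its density modulo $p$ is $O(1/r_0)$, and we get $\mathbb E\,\bar h(Y)\le\frac12+O(\varepsilon)$.

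With probability $\Omega(\varphi)$, the variable $Y$ lies in $[-\varphi r_0,-\varphi r_0/2]$ modulo $p$. There $h_0\le\varphi$, whereas

$$\bar h\ge(p-2\varphi)\Pr(1<G(1)<2)\ge0.05 .$$

Hence $\mathbb E\,h_1(Y)\le\frac12-\Omega(\varphi)$, which proves the lemma. ∎

Since $\sigma^2b_2\le\varepsilon^2r^2$, tracking and landing with horizon $b_2$ are available after Lemma 7.

Finally, signals allow us to locate $\omega^*$.

**Lemma 8.** *Suppose that $\omega^*$ is known within $\delta_1$. Suppose also that, for each $\delta\in[\delta_0,\delta_1]$, we have a run with parameter $\tilde\omega$ such that:*

- *if $\tilde\omega-\omega^*\in[\delta,2\delta]$, some branch signals or finds a good set;*
- *if $\tilde\omega-\omega^*\in[-10N\delta,-N\delta]$, no branch signals.*

*Then $O(N\log(2+\delta_1/\delta_0))$ runs find a good set or determine $\omega^*$ within $8N\delta_0$.*

**Proof.** Let $\omega_0$ be within $4N\delta$ of $\omega^*$. Try a grid of spacing $\delta$ on $[\omega_0-5N\delta,\omega_0+5N\delta]$. If no good set is found, the least grid point that signals lies in $(\omega^*-N\delta,\omega^*+2\delta]$. Take it as the new $\omega_0$, and halve $\delta$. Repeat while $\delta\ge\delta_0$. ∎

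The runs to which we apply Lemma 8 use groups of size at most $4K$. So $N$ is fixed before $\beta$ is chosen.

### 2.6. Proof of Proposition 3

**Case 1** was defined in Section 2.3. A plain stage to $b_0$, without groups, gives $w\ge1.3a$. This is a rich set.

Assume from now on that Case 1 does not hold. Let $K_0$ be the group size required by (W2) for $\alpha=\beta^2$.

**Case 2: at least $K_0$ elements $o\in O$ have $c(o)\le a/\beta$ and $c(o)/a$ at distance at least $\beta^2$ from $\frac12\mathbb Z$.**

Attach a group to $K_0$ of them, with cap $a/\beta$ and the matching rule for $\omega=1/a$. Run a plain stage until $b$ is a sufficiently large constant multiple of $a$. By Lemma 2 and (W2), close the group so that $b/a\in[0.01,0.43]$ modulo 1.

Apply Lemma 1(c) to the elements in the window. Each of the $O^*(1)$ added elements costs $(1-o(1))a$. So the result is good, or it has $b\le0.44a$ and $w\ge(\frac12-O(\varepsilon))a$, in which case it is good as well.

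**The reference value.** Assume that Case 2 also fails. Consider $\sum_O\theta(o)$ as a function of $\omega^*$, at the two points $\omega^*=(1\pm\beta)/a$.

- Elements of cost at most $s/3$ have mass $o(1)$, so they contribute $o(1/a)$.
- There are $O(\beta^2/a)$ elements of cost above $a/(8\beta)$, and their mass is $O(\beta)$.
- There are $O(1/a)$ other elements. All but $K_0$ of them have $\theta(o)=\pm\beta c(o)/a+O(\beta^2)$.

So the sum equals $(\pm\beta+O(\beta^2))/a$. It is right-continuous, and all its jumps are downward. Hence we can choose $\omega^*$ within $\beta/a$ of $1/a$ such that

$$\sum_O\theta(o)=0,\qquad\sum_O\theta(o)^2=O(\beta^2/a).\tag{11}$$

The second estimate follows from the same division into three parts.

Call $o$ *rough* if $|\theta(o)|>\kappa^{11}$, and let $F$ consist of the elements that are not rough. Let $c_R$ be the least power of two that is at least $a/\beta$ and bounds the costs of $K$ rough elements. Put $c_R=\infty$ if there are fewer than $K$ rough elements. Guess $c_R$, and guess within a factor $1+\kappa$ the number

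$$\delta_0=\max\{\sigma^2/\kappa,\ 1/(Cc_R),\ C\}.$$

**Case 3: $\delta_0>C$.**

If $c_R<\infty$, there are at most $\sqrt\beta/c_R$ rough elements. For $c_R<2a/\beta$ this follows from (11). For larger $c_R$ it follows from the bound $K+4s/c_R^2$.

Let $a/\beta\le\tau\le\kappa^{-2}/\delta_0$ and $r\ge\varepsilon^2$. Then there are at most $\kappa^2/\tau$ rough elements, so (11) gives $\tau|\sum_F\theta(o)|\le\kappa r$.

Take $p=\frac12$, with a parity group, if $c_P\le\kappa^4\tau$. Otherwise take $p=1$; then $F$ has at most $m_0+4s/c_P^2\le\kappa^2/\tau$ odd elements. Thus all horizons in $[\varepsilon^{10}\tau,\tau]$ give regular frames, provided that the bounds on $\sigma^2\tau$ and $\tau|\Delta|$ hold.

Apply Lemma 8 with $\delta_1=\beta/a$ and the following run. Take $\tau=1/\delta$ and $r=0.01$, so that $\sigma^2\tau=O(\kappa)$. Run a plain stage to $\tau$, using $\tilde\omega$ in the parity rule. Choose $\omega\in[\tilde\omega,\tilde\omega+2\delta]$ with $\omega b^\bullet\equiv0.1\pmod 1$, and land with $t=0.1$.

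Passing from $\tilde\omega$ to $\omega$ changes $\omega c(j)$ for a parity piece $j$ by only $O(\kappa^4)$, which does not affect Lemma 6. Before landing, $W\ge\frac12-O(\varepsilon)$. So Lemmas 6 and 4(c) give the two hypotheses of Lemma 8.

Unless a good set has been found, $O^*(1)$ further guesses give $\omega$ with $|\Delta|\le\kappa^7\delta_0$. There are two subcases.

*(i) $\delta_0=1/(Cc_R)$.* Take $\tau=Cc_R$ and $r=0.001$. Attach a group with the matching rule and cap $c_R$ to $K$ rough elements. Their values $\omega c(o_i)$ are at distance at least $\kappa^{11}/2$ from $\frac12\mathbb Z$.

Run a plain stage to $\tau$. By Lemma 2 and (W2), close this group so that $\omega b^\bullet\in[0.01,0.43]$ modulo 1. Landing gives $(w-b)/a\ge0.065-O(\varepsilon)$, so we obtain a good set.

*(ii) $\delta_0=\sigma^2/\kappa$.* Then $\tau=(\varepsilon\sigma)^{-2}$ is less than 1 and lies in the range above. Apply Lemma 7, with the initial position chosen so that $y\equiv-\omega b^\bullet$. Land with $t=10r+S_p(y+10r)\le h_0(y)+O(\varepsilon)$. The result has $(w-b)/a\ge\Omega(\varphi)-O(\varepsilon)$, so it is good.

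**Case 4: $\delta_0=C$.**

Now $\sigma^2\le\kappa C$. There are fewer than $K$ rough elements, because a finite $c_R$ is $o(1)$. If $F$ has at least $2K$ odd elements, let $p=\frac12$ and $O'=F$. Otherwise let $p=1$, and let $O'$ consist of the elements of $F$ that are not odd.

We redefine $F$ and $\omega^*$. For $E\subseteq O'$ with $|E|=K$, put

$$F=O'\setminus E,\qquad\omega^*=\ell(F)/c(F).$$

Then $\sum_F\theta(o)=0$. By (11), $\omega^*$ has moved by $O(K)$. So the values $\ell(o)$ on $O'$ are unchanged, and $|\theta(o)|\le2\kappa^{11}$ there. Choose $E$ to minimize $\sigma^2$, and let $\bar\theta=\max_F|\theta(o)|$. We claim that

$$\bar\theta\le\kappa^5\sigma\qquad\text{or}\qquad|\theta(o)|\ge\bar\theta/2\ \text{ for all }o\in E.\tag{12}$$

Suppose not. Exchange an element of $E$ that violates the second condition with an element of $F$ that attains $\bar\theta$. At the old $\omega^*$, this lowers $\sigma^2$ by at least $\frac34\bar\theta^2$. The value $\omega^*$ then moves by at most $2\bar\theta$, which raises $\sigma^2$ by at most $4\bar\theta\sigma\sqrt s+4\bar\theta^2s=o(\bar\theta^2)$. This contradicts the choice of $E$.

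Attach a group with the matching rule and cap $\sqrt s$ to $O\setminus F$, which has at most $4K$ elements. Open a parity group if $p=\frac12$. Every run starts with $y=0$ and closes the first group at $b\approx b_0$, with $z_i=1$ for $o_i\notin E$.

Since $c(O)=1$ and $\ell(o)\in p\mathbb Z$ on $O'$, after closing we have $\omega b^\bullet\equiv\xi-y\pmod p$, where

$$\xi=\omega B^{-2}+\Delta\,c(F)+g+\sum_{o_i\in E}(1-z_i)\alpha_i,\qquad\alpha_i=\theta(o_i)+\Delta c(o_i).\tag{13}$$

The term $g\in[0,2\varepsilon]$ comes from the matching rule.

A *direct run* has $\tau=1$. It tracks from the empty state to $b_0$, closes the group, and lands. If $\sigma\le\kappa^4r$, its frame satisfies (R2)–(R4). If the tracking stage is completed and $\xi\in[15r,O(\varepsilon)]$, then we land with $W\ge\frac12-O(\varepsilon)$ and $t=O(\varepsilon)$. A completed landing then yields a good set.

Put $\delta_0'=\max\{\sigma/\kappa^5,B^{-3}\}$. We first need $\omega^*$ within $\varepsilon$. The search of Case 3 uses only $\delta_0\ge C$, so it applies here to the earlier reference value. It finds a good set or determines that value within $O^*(1)$. Then $O^*(1)$ guesses give the new $\omega^*$ within $\varepsilon$.

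Apply Lemma 8 again, between the scales $\varepsilon$ and $\delta_0'$. Use direct runs with $\omega=\tilde\omega$, $r=\delta/100$ and all $z_i=1$. If $\Delta\in[\delta,2\delta]$, then (13) gives $\xi\in[99r,O(\varepsilon)]$. So Lemmas 4 and 6 give the hypotheses of Lemma 8.

Unless a good set has been found, $O^*(1)$ further guesses give $|\Delta|\le\kappa^{10}\min\{1,\delta_0'\}$. There are three subcases.

*(i) $\delta_0'=B^{-3}$.* Make a direct run with $r=\delta_0'$ and all $z_i=1$. The term $\omega B^{-2}$ in (13) ensures that $\xi\ge15r$, so we obtain a good set.

*(ii) $\delta_0'=\sigma/\kappa^5$ and $\bar\theta>\kappa^5\sigma$.* Make a direct run with $r=\delta_0'<\kappa^{-10}\bar\theta\le2\kappa$. By (12), we have $\bar\theta/3\le|\alpha_i|\le3\kappa^{11}$ on $E$.

Put the classes of $E$ first, in order of nondecreasing $|\alpha_i|$. Apply Lemma 2 and (W3) with $T=60\kappa^{-10}$, stopping when the walk first reaches $20r$. This closes the group with the sum in (13) lying in $[20r,20r+3\kappa^{11}]$. Again $\xi\in[15r,O(\varepsilon)]$, and we obtain a good set.

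*(iii) $\delta_0'=\sigma/\kappa^5$ and $\bar\theta\le\kappa^5\sigma$.* The frames of Lemma 7 are regular, and $b_2$ is bounded below by a constant. Apply that lemma, track from $b_2$ to $b_0$, and close the group with all $z_i=1$. Then $\xi\in[-r,O(\varepsilon)]$, and still $W-h_0(y)=\Omega(\varphi)$. Land with

$$t=10r+S_p(y+10r-\xi)\le S_p(y+11r)+\xi+11r\le h_0(y)+O(\varepsilon).$$

The result has $(w-b)/a\ge\Omega(\varphi)-O(\varepsilon)$, so it is good.

The algorithm tries all cases and subcases. Each guessed scale has $\log^{O(1)}(nB)$ possible values, and each search makes $O^*(\log(nB))$ runs. A run has $O^*(1)$ branches and uses $O^*(n/(s\eta))$ evaluations. Since $a\ge s/3$, a good set has $u\le e^{-1-\varepsilon s/3}$. This proves Proposition 3, and with it Theorems 1 and 2. ∎
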